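# Universal Approximation of Point Process Intensities with a Shift Register

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Soen, Mathews, Grixti-Cheng and Xie that a recurrent neural network can approximate any valid point process intensity along any finite event sequence. The existing proofs invoke the universal approximation of dynamic systems by recurrent networks, and then bound the effect of the network's error on the intensity. We remove both steps. A sigmoid shift register with $N$ units can output any $N$ prescribed parameter vectors exactly, through a readout that is a telescoping sum. The theorem follows with explicit weights and without its perturbation hypothesis.

**Keywords:** universal approximation, point process, recurrent neural networks, exact interpolation

## 1. Introduction

Temporal point processes describe the timing of events such as earthquakes, trades and online posts, and are usually specified by an intensity function (Daley and Vere-Jones, 2007). In a neural point process, a recurrent neural network (RNN) selects the parameters of this function afresh at each event (Du et al., 2016). It is natural to ask which intensities such a model can represent.

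Soen et al. (2020, Theorem 8) show that, along any given finite event sequence, it can approximate all valid ones. They first choose good parameters $p_1,\dots,p_N$, one for each interval between events. They then regard these as outputs of a dynamic system, approximate that system using the theorem of Schäfer and Zimmermann (2007), and control the resulting error through a perturbation hypothesis.

We keep the first step and replace the rest with an identity. If the recurrent matrix is a shift and the input weights, bias and initial state are zero, then the hidden states are

$$
(c_1,c_1,c_1,\dots),\quad (c_1,c_2,c_2,\dots),\quad (c_1,c_2,c_3,\dots),\quad\dots
$$

where $c_j$ is the $j$th iterate of the sigmoid at $0$. The difference between units $j$ and $j-1$ switches on at step $j$ and stays constant afterwards. The readout uses this switch to add $p_j-p_{j-1}$ to the output.

Our contributions are:

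- **(C1)** An explicit RNN that generates any finite parameter sequence exactly (Lemma 3);
- **(C2)** A proof of the theorem of Soen et al., in both its original and its later form, that cites no approximation theorem and assumes no regularity in the parameters (Theorem 4 and Corollary 5);
- **(C3)** An example showing that the theorem's hypotheses do not yield a single network for all event sequences, so its order of quantifiers cannot be strengthened (Proposition 6).

The proof of the main theorem is contained in Sections 4.1 and 4.2.

## 2. Related Work & Notation

We review the earlier proofs and the constructions closest to ours, and then fix notation.

### 2.1 Neural Point Processes

Du et al. (2016) and Mei and Eisner (2017) define intensities through recurrent networks. Omi et al. (2019) and Shchur et al. (2020) discuss the approximation power of related models. The theorem considered here is due to Soen et al. (2020). Its conference version (Soen et al., 2021, Theorem 4) replaces the perturbation hypothesis with continuity in the parameters and follows the same plan of proof. These are the only two proofs we know of. Chen et al. (2024) address a different question, proving approximation rates and excess risk bounds for multilayer RNNs on particular classes of processes.

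### 2.2 Universal Approximation Theorems

Schäfer and Zimmermann (2007) derive their theorem on dynamic systems from the feedforward theorem of Hornik et al. (1989). It is classical that finitely many values can instead be fitted exactly, by making the hidden vectors linearly independent and solving for the readout (Sartori and Antsaklis, 1991; Pinkus, 1999, Section 5). We use that principle.

The recurrent ingredients also have precedents. Hammer (2000) approximates arbitrary bounded functions of unary sequences by recurrent networks. Rodan and Tiňo (2011) study fixed delay lines with a trained linear readout. Dobson and Ragni (2026) combine a shift structure with an invertible activation to recover past inputs. Closest to our lemma are Hutter et al. (2021, Section 2), who build a one-hot step counter from ReLU units, and Lu and Wu (2024, Theorem 1), who generate binary sequences with one-hot threshold units.

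Thus the idea of counting steps in the hidden state is not new. What we add is the observation that a bare sigmoid shift is already an exact counter, and its use in proving the point process theorem.

### 2.3 Notation

Write $\mathbb R_+=[0,\infty)$ and $\mathbb R_{++}=(0,\infty)$, and let $C(X,Y)$ be the set of continuous maps from $X$ to $Y$. Density refers to the uniform metric

$$
d(f,g)=\sup_{\tau\in[0,T]}|f(\tau)-g(\tau)|.
$$

The sigmoid $\sigma(x)=(1+e^{-x})^{-1}$ acts on vectors coordinatewise. The main proof uses only that $\sigma$ is injective and $\sigma(0)\neq0$, so it also covers the convention $(1+e^{x})^{-1}$.

## 3. Temporal Point Process

Fix $T>0$ and event times $0=t_0\le t_1\le\dots\le t_N\le T$. The intensity $\lambda^*(t)$ is the instantaneous event rate at time $t$, given the events before $t$. Following Soen et al. (2020), we call it *valid* if there are functions $u_1,\dots,u_N\in C([0,T],\mathbb R_{++})$ with

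$$
\lambda^*(t)=u_i(t-t_{i-1}),\qquad t\in(t_{i-1},t_i]. \tag{1}
$$

The intensity may jump at events, and each $u_i$ may depend on the history in any way.

Approximators are drawn from a family $\mathcal F=\{f(\cdot\,;p):p\in\mathcal P\}$, where $\mathcal P$ is any subset of a real vector space $V$. Usually $V=\mathbb R^m$. For sums of arbitrarily many basis functions, $V$ can be the space of finitely supported sequences. Any $N$ parameters then involve only finitely many coordinates, so the readout constructed below is still a finite matrix.

## 4. Point Process Universal Approximation

We treat one interval, then a whole event sequence, and finally the variants of the network used in practice.

### 4.1 Approximation Between Two Events

A transfer function turns a real valued approximator into an intensity.

**Definition 1 (Soen et al., 2020)** *An $M$-transfer function is an $M$-Lipschitz map $f_+:\mathbb R\to\mathbb R_+$ that takes every value in $\mathbb R_{++}$ and is strictly increasing on $f_+^{-1}[\mathbb R_{++}]$.*

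The next lemma and its argument are those of Soen et al. (2020, Theorem 3). We include the proof to keep the paper self-contained.

**Lemma 2** *Let $\mathcal F$ be dense in $C([0,T],\mathbb R)$ and let $f_+$ be an $M$-transfer function. For every $u\in C([0,T],\mathbb R_{++})$ and $\varepsilon>0$, there is $p\in\mathcal P$ with $d(f_+\circ f(\cdot\,;p),u)<\varepsilon$.*

**Proof** The map $f_+$ is a continuous, strictly increasing bijection from the open set $f_+^{-1}[\mathbb R_{++}]$ onto $\mathbb R_{++}$. It sends open intervals in that set to open intervals, so its inverse $g$ is continuous. Choose $p$ with $d(f(\cdot\,;p),g\circ u)<\varepsilon/M$, and apply the $M$-Lipschitz map $f_+$ to both functions. ∎

### 4.2 Approximation for Event Sequences

The network of Soen et al. (2020) is

$$
h_i=\sigma(Wh_{i-1}+vt_i+b),\qquad \hat p_i=Ah_i,\qquad i=1,\dots,N. \tag{2}
$$

The initial state $h_0$ is a free parameter of their model. We use $N$ hidden units and set

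$$
W(x_1,\dots,x_N)=(0,x_1,\dots,x_{N-1}),\qquad v=b=h_0=0. \tag{3}
$$

**Lemma 3** *With the choices (3), for any $p_1,\dots,p_N\in V$ there is a linear map $A:\mathbb R^N\to V$ such that $Ah_i=p_i$ for $i=1,\dots,N$.*

**Proof** Put $c_0=0$ and $c_j=\sigma(c_{j-1})$. Since $c_1\ne c_0$ and $\sigma$ is injective, $c_j\ne c_{j-1}$ for every $j\ge1$. Each step of the network shifts in a zero and applies $\sigma$. By induction on $i$, the $j$th coordinate of $h_i$ is therefore $c_{\min(i,j)}$. With the conventions $x_0=0$ and $p_0=0$, define

$$
Ax=\sum_{j=1}^N\frac{x_j-x_{j-1}}{c_j-c_{j-1}}\,(p_j-p_{j-1}). \tag{4}
$$

At $x=h_i$, the fraction equals $1$ for $j\le i$ and $0$ for $j>i$. The sum telescopes to $p_i$. ∎

We can now prove the main theorem.

**Theorem 4** *Let $\mathcal F=\{f(\cdot\,;p):p\in\mathcal P\}$ be dense in $C([0,T],\mathbb R)$ and let $f_+$ be an $M$-transfer function. For every event sequence $\{t_i\}_{i=1}^N$ in $[0,T]$, every valid intensity $\lambda^*$ and every $\varepsilon>0$, there is an RNN of the form (2) such that, for all $i$, we have $\hat p_i\in\mathcal P$ and*

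$$
\bigl|f_+\bigl(f(t-t_{i-1};\hat p_i)\bigr)-\lambda^*(t)\bigr|<\varepsilon\qquad\text{for all } t\in(t_{i-1},t_i]. \tag{5}
$$

*The network has $N$ hidden units, and $W,v,b,h_0$ depend only on $N$.*

**Proof** By Lemma 2, choose $p_i\in\mathcal P$ with $d(f_+\circ f(\cdot\,;p_i),u_i)<\varepsilon$ for each $i$. By Lemma 3, choose $A$ so that $\hat p_i=p_i$ for each $i$. Then (1) gives (5). ∎

Theorem 8 of Soen et al. (2020) draws conclusion (5) under an additional hypothesis. Let $\Delta\mathcal F(\delta)$ be the supremum of $d(f(\cdot\,;p),f(\cdot\,;p'))$ over $p,p'\in\mathcal P$ with $\|p-p'\|_\infty\le\delta$. They require $\Delta\mathcal F(\delta)=O(U(\delta))$ for some surjection $U:\mathbb R_{++}\to\mathbb R_{++}$. Theorem 4 contains their theorem and shows that this hypothesis can be dropped.

The conference version absorbs the transfer function into the family, feeds the network $t_{i-1}$ in place of $t_i$, and includes the interval after the last event. It follows in the same way, without its continuity hypothesis.

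**Corollary 5** *Let $\{\hat u(\cdot\,;p):p\in\mathcal P\}$ be dense in $C([0,T],\mathbb R_{++})$. Put $t_{N+1}=T$, and suppose that (1) holds for $1\le i\le N+1$ with $u_i\in C([0,T],\mathbb R_+)$. For every $\varepsilon>0$ there is an RNN of the form (2), run for $N+1$ steps on the inputs $t_{i-1}$, such that $|\hat u(t-t_{i-1};\hat p_i)-\lambda^*(t)|<\varepsilon$ for all these $i$ and all $t\in(t_{i-1},t_i]$.*

**Proof** Choose $p_i$ with $d(\hat u(\cdot\,;p_i),u_i+\varepsilon/2)<\varepsilon/2$, and apply Lemma 3 with $N+1$ units. The change of inputs has no effect because $v=0$. ∎

### 4.3 Approximation with Neural Networks

The following remarks concern implemented models and are not needed for the theorem.

**Recurrent Neural Network.** The UNIPoint model of Soen et al. reads normalised interarrival times. Since $v=0$, Lemma 3 holds for these inputs too, even if some of them coincide.

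**Activation Function.** Multiplying $W$ by $w\ne0$ and setting $b=(\beta,\dots,\beta)$ replaces $\sigma$ with $\psi(x)=\sigma(wx+\beta)$ in the proof. For any injective activation, we can choose $\beta$ so that $\psi(0)\ne0$. The theorem therefore holds for every injective activation, including $\tanh$.

**Parameter Generation.** With the choices (3), the denominators in (4) shrink geometrically, so $A$ can be large. Taking $w=-10$ and $\beta=0$ avoids this. Since $\sigma(-0.2)>0.45$ and $\sigma(-4.5)<0.02$, the map $\psi$ sends each of $[0,0.02]$ and $[0.45,0.5]$ into the other. Hence $|c_j-c_{j-1}|>0.4$ for all $j$. Each coordinate $x_j$ occurs in at most two terms of (4), so every entry of $A$ has absolute value at most $10\max_i\|p_i\|_\infty$, whatever the value of $N$.

## 5. Evaluation

We compare the proof with its predecessors, and then examine the scope of the statement.

### 5.1 Comparison to Baselines

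All three proofs begin by choosing the $p_i$ by density. Table 1 lists what each needs after that. In ours, all the remaining work is the induction and the telescoping sum in Lemma 3.

| | Soen et al. (2020) | Soen et al. (2021) | This paper |
|---|---|---|---|
| Auxiliary dynamic system | Needed | Needed | None |
| Source of the RNN | Schäfer–Zimmermann, via Hornik et al. | Schäfer–Zimmermann, via Hornik et al. | Formulas (3) and (4) |
| Parameter error | Must be propagated | Must be propagated | Zero |
| Regularity in $p$ | Perturbation bound | Continuity | None |
| Hidden units | No bound given | No bound given | One per interval |

*Table 1: Ingredients of the three proofs.*

### 5.2 Dependence on the Event Sequence

In both versions of the original theorem, as in ours, the network is chosen after the event sequence. Our proof relies on this order: the network only counts events, and the readout carries all the information about the target. The next example shows that the opposite order is false under the original hypotheses, even for a Poisson process and two events.

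**Proposition 6** *Let $T=3\pi$, $f_+(x)=\log(1+e^x)$ and $\lambda^*(t)=f_+(\cos t)$. There exist $\varepsilon>0$ and a family $\mathcal F$, dense in $C([0,T],\mathbb R)$, with $\mathcal P=\mathbb R$ and $\Delta\mathcal F(\delta)\le\delta$, such that no single RNN of the form (2) satisfies (5) for all sequences of two events.*

**Proof** List the polynomials with rational coefficients as $(q_k)_{k\in\mathbb Z}$, and put $L_k=1+d(q_k,0)$. Tile $\mathbb R$ by consecutive closed intervals $J_k$ of length $2L_k$, and define

$$
f(\tau;p)=\frac{\operatorname{dist}(p,\partial J_k)}{L_k}\,q_k(\tau),\qquad p\in J_k.
$$

The midpoint of $J_k$ gives $q_k$, so $\mathcal F$ is dense by the Weierstrass theorem. The map $p\mapsto f(\cdot\,;p)$ is $1$-Lipschitz on each $J_k$ and vanishes at the endpoints. It is therefore $1$-Lipschitz on $\mathbb R$, and $\Delta\mathcal F(\delta)\le\delta$.

Let $\varepsilon=\min\{f_+(1)-f_+(0),\,f_+(0)-f_+(-1)\}$. Suppose that one RNN satisfies (5) for every sequence $(t_1,t_2)=(s,s+\pi)$ with $s\in[\pi,2\pi]$. Its second output $p(s)$ is continuous in $s$. By the choice of $\varepsilon$, whenever $t\in(s,s+\pi]$ is a multiple of $\pi$, the value $f(t-s;p(s))$ is nonzero and has the sign of $\cos t$.

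Such a $t$ exists for every $s$, so $p(s)$ is never an endpoint of a tile. By continuity, it stays in a single $J_k$. Hence $f(\pi;p(\pi))$ and $f(\pi;p(2\pi))$ are both positive multiples of $q_k(\pi)$. But the first has the sign of $\cos2\pi=1$ and the second has the sign of $\cos3\pi=-1$, a contradiction. ∎

## 6. Conclusion

Universal approximation of an intensity along an event sequence follows from density on one interval and a telescoping sum. The argument proves the full theorem of Soen et al., removes its regularity hypothesis, and gives a network with one hidden unit per interval at every accuracy. Like the original, it concerns representation and makes no claim about learning. By Proposition 6, a guarantee that holds across all event sequences requires further assumptions.
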